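\documentclass[10pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\EL}{\mathcal{EL}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tree}{\mathfrak{T}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\SLO}{\mathsf{SLO}}
\newcommand{\SL}{\mathsf{SL}}
\newcommand{\key}{\mathsf{k}}
\newcommand{\sep}{{\diamond}}
\newcommand{\amp}{\mathbin{\&}}

\title{Subsumption in $\EL$ under fixed role axioms:\\
all recursively enumerable degrees,\\ and tractability without locality}
\author{Claude}
\date{Autonomous unpublished manuscript}

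\begin{document}
\maketitle

\begin{abstract}
We study subsumption in $\EL$ with general TBoxes when the roles satisfy a fixed
finite set of axioms. For role inclusions this problem is in PTIME, and the
corresponding semilattices with operators have local presentations. We show
that if axioms $r\sqcap s\sqsubseteq t$ are allowed as well, then every
recursively enumerable set is polynomial-time Turing equivalent to the
subsumption problem for some fixed finite set of axioms. Hence, unless
$\mathrm{P}=\mathrm{NP}$, there is no PTIME/coNP-hard dichotomy for $\EL$ under
universal role constraints. We also construct a finite set of such axioms for
which subsumption is in PTIME and is the uniform word problem of a variety of
semilattices with operators, but for which every local Horn presentation has
size at least $2^{m^{\varepsilon}}$ on certain sets of $O(m)$ terms. This bound
is unconditional and allows arbitrary auxiliary symbols. Both results also hold
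for finite sets of universal Horn clauses in only two roles.
\end{abstract}

\section{Introduction}

The description logic $\EL$ is used for large ontologies because subsumption can
be decided in polynomial time. This remains true in $\EL^+$, where role
inclusions $r\circ s\sqsubseteq t$ are available \cite{BBL05}. Other axioms on
roles make the problem intractable or undecidable \cite{Baader03,BBL08}. It is
therefore natural to ask which role axioms preserve tractability, and why.

Sofronie-Stokkermans \cite{Sofronie13} proposed an algebraic explanation. She
expressed subsumption as a uniform word problem for semilattices with monotone
operators, and showed that the axioms which correspond to role inclusions are
\emph{local}: a polynomial number of their ground instances suffices for any
given problem. In her conclusions she suggests extending this analysis to
implications between roles with a conjunction in the premise. For binary roles
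these are the axioms $r\sqcap s\sqsubseteq t$. Kurucz, Wolter and Zakharyaschev
\cite{KWZ10} started a search for dichotomy theorems for $\EL$ under a fixed
relational constraint. They showed, for instance, that up to equivalence exactly
three universal constraints on a reflexive and transitive role give tractable
reasoning.

Two questions arise from this work. Is there a complexity dichotomy for
universal role constraints? When such a constraint is tractable and has a
semilattice semantics, is locality always the reason? In this paper we answer
both questions negatively. We call a finite set of role inclusions and axioms
$r\sqcap s\sqsubseteq t$ a \emph{role box} (Figure~\ref{fig:axioms}), and obtain
the following results.

\begin{itemize}
\item Every recursively enumerable (r.e.) set is polynomial-time Turing
equivalent to subsumption under some fixed role box
(Theorem~\ref{thm:degrees}). Since subsumption under a role box is always r.e.,
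this determines exactly which degrees occur.
\item If $\mathrm{P}\neq\mathrm{NP}$, some role box has a subsumption problem in
coNP which is neither in PTIME nor coNP-hard. Unconditionally, the set of
tractable role boxes is $\Sigma^0_3$-complete (Corollary~\ref{cor:nodichotomy}).
\item For every role box, subsumption is the uniform word problem of a variety
of semilattices with operators. The role box determines finitely many problems
about finite automata. It is tractable if and only if these are in PTIME, and it
has a local Horn presentation of polynomial size if and only if they have
monotone circuits of polynomial size (Corollary~\ref{cor:criterion},
Theorem~\ref{thm:circuits}).
\item There is a tractable role box all of whose local Horn presentations have
size at least $2^{m^\varepsilon}$ on certain sets of $O(m)$ terms, for a fixed
$\varepsilon>0$ (Theorem~\ref{thm:nonlocal}).
\item Theorems~\ref{thm:degrees} and~\ref{thm:nonlocal} also hold for finite
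sets of equality-free universal Horn clauses in two roles.
\end{itemize}

\begin{figure}[t]
\centering
\caption{Axioms allowed in role boxes and their semantics}
\label{fig:axioms}
\medskip
\begin{tabular}{|l|l|l|}
\hline
Syntax & Semantics & Condition on languages (Sect.~\ref{sec:roleboxes})\\
\hline\hline
$r\sqsubseteq t$ & $r^\I\subseteq t^\I$ & $W_r\subseteq W_t$\\
$r\circ s\sqsubseteq t$ & $r^\I\circ s^\I\subseteq t^\I$ & $W_rW_s\subseteq W_t$\\
$r\sqcap s\sqsubseteq t$ & $r^\I\cap s^\I\subseteq t^\I$ & $W_r\cap W_s\subseteq W_t$\\
\hline
\end{tabular}
\end{figure}

The difficulty lies in the upper bounds. A role box can simulate a machine, but
it has no private symbols. The input TBox may create edges of any auxiliary
role. It may also use an auxiliary role to ask whether a computation ever passes
through a given infinite set of configurations. Such a question can be
undecidable even if the machine accepts a simple language. We neutralize the
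created edges by an additional intersection. To make the questions easy, we let
the role box derive, besides the reachable configurations, a set of
\emph{decoys} in which two copies of the clock disagree. One intersection
discards the decoys when the machine accepts, but a TBox can tell them from
reachable configurations only during the first logarithmically many steps.

\medskip\noindent
\emph{Related work.} Intersections of simple roles can be added to $\EL^{++}$
without loss of tractability \cite{RKH08}; our intersections involve composed
roles. The relation between the algebraic and the relational semantics,
including undecidable meta-problems, is studied in \cite{KKTWZ19}. Lutz and
Wolter \cite{LW17} prove a non-dichotomy theorem for a different problem, the
data complexity of fixed ontologies in expressive logics.

We use several ideas from formal language theory. Vyalyi \cite{Vyalyi12} showed
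that testing whether an automaton accepts a word of a fixed language can have
arbitrary complexity; for nondeterministic automata see \cite{RV22}.
Lemma~\ref{lem:header} is a variant of this argument. The idea of adding words
which all sufficiently large regular languages must meet also occurs in
\cite{RV22}. In these results the fixed language need not be defined by finitely
many rules, and no auxiliary languages have to be controlled. Our rules are
those of Okhotin's conjunctive grammars \cite{Okhotin01}.
Lemma~\ref{lem:powers} is a version of a construction of Je\.z \cite{Jez08},
which Je\.z and Okhotin \cite{JO10} developed into undecidability proofs.
Bourgaux, Gnatenko and Thomazo \cite{BGT25} applied these to a temporal
extension of $\EL$. The use of monotone circuits for separating Horn rules from
PTIME goes back to Afrati, Cosmadakis and Yannakakis \cite{ACY95}.

\medskip\noindent
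\emph{Structure of the paper.} Sections~\ref{sec:dl} and~\ref{sec:prelim} fix
the notation. Section~\ref{sec:alg} gives the algebraic semantics and relates
subsumption to problems about automata. The main construction is in
Sect.~\ref{sec:main}, and Sect.~\ref{sec:two} reduces the number of roles to
two. The consequences for complexity and for locality are drawn in
Sections~\ref{sec:complexity} and~\ref{sec:locality}.

\section{Role constraints: generalities}\label{sec:dl}

\emph{Concepts} are built from concept names, $\top$ and $\bot$ by means of
$C\sqcap D$ and $\exists r.C$, where $r$ is a role name. An interpretation $\I$
assigns subsets of a non-empty domain to the concept names and binary relations
to the role names. The concepts $\top$, $\bot$ and $C\sqcap D$ denote the
domain, the empty set and $C^\I\cap D^\I$, and $(\exists r.C)^\I$ is the set of
elements with an $r^\I$-successor in $C^\I$. A \emph{TBox} is a finite set of
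inclusions $C\sqsubseteq D$, each of which requires $C^\I\subseteq D^\I$.

For a word $w=r_1\dots r_n$ of role names, $\exists w.C$ stands for
$\exists r_1.\cdots\exists r_n.C$. We write $w(x,y)$ for the existential formula
which says that a path with label $w$ leads from $x$ to $y$.

\begin{definition}[Role constraint, role box]
A \emph{role constraint} is a finite set $\Gamma$ of universal first-order
sentences whose only non-logical symbols are role names. A \emph{role box} is a
finite set of axioms of the three forms in Figure~\ref{fig:axioms}.%
\footnote{We exclude the inclusions $r\circ s\sqsubseteq id$ which are also
considered in \cite{Sofronie13}. Under the relational semantics they lead to
undecidability. Together with role inclusions and inclusions
$\top\sqsubseteq\exists r.\top$ they define the actions of any finitely
presented group, and then $A\sqsubseteq\exists w.A$ is entailed exactly when
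$w=1$ in that group.}
\end{definition}

\begin{definition}[Subsumption problem]
We write $\T\models_\Gamma C\sqsubseteq D$ if $C^\I\subseteq D^\I$ for every
model $\I$ of $\T\cup\Gamma$. For fixed $\Gamma$, $\Sub(\Gamma)$ is the problem
of deciding this, given $\T$, $C$ and $D$. We call $\Gamma$ \emph{tractable} if
$\Sub(\Gamma)$ is in PTIME.
\end{definition}

\noindent
The input may contain all role names of $\Gamma$, and any others.

\section{Automata and grammars: preliminaries}\label{sec:prelim}

Automata are finite and nondeterministic, with one initial state and no empty
moves.

\begin{definition}[Regular realizability]
For a fixed language $L$, $\Reg(L)$ is the problem of deciding whether a given
automaton $\A$ accepts some word of $L$.
\end{definition}

For decision problems $P$ and $Q$ we write $P\equiv Q$ if they are
polynomial-time Turing equivalent. We write $P\le_+Q$ if from an instance of $P$
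one can compute in polynomial time an equivalent formula built from instances of
$Q$ and truth constants by $\wedge$ and $\vee$. The relation $\le_+$ is
transitive, and PTIME and coNP are closed under it. A language $L$ is
\emph{$Q$-tame} if $\Reg(L)\le_+Q$. It is \emph{tame} if $\Reg(L)$ is in PTIME,
in which case it is $Q$-tame for every $Q$.

\begin{lemma}\label{lem:closure}
Context-free languages are tame. The tame languages, and the $Q$-tame languages,
are closed under union and concatenation.
\end{lemma}
\begin{proof}
The first claim follows from the usual product of a grammar with an automaton
\cite{HU79}. The case of union is clear. An automaton accepts a word of $L_1L_2$
if and only if, for some state $z$, a word of $L_1$ leads from the initial state
to $z$ and a word of $L_2$ leads from $z$ to a final state.
\end{proof}

A \emph{conjunctive grammar} \cite{Okhotin01} has finitely many rules
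$X\to\alpha$ and $X\to\alpha\amp\beta$, where $X$ is a nonterminal and
$\alpha,\beta$ are non-empty words of terminals and nonterminals. The languages
$L(X)$ form the least solution of the corresponding conditions
$L(\alpha)\subseteq L(X)$ and $L(\alpha)\cap L(\beta)\subseteq L(X)$. Here
$L(a)=\{a\}$ for a terminal $a$, and $L$ is extended to words by concatenation.

\section{Algebraic semantics for role constraints}\label{sec:alg}

\subsection{Path descriptions}

By a \emph{tree} we mean a possibly infinite rooted tree in which every edge is
directed away from the root and carries exactly one role name. A \emph{path
rule} is a triple $(L,g,r)$, where $L$ is a language of non-empty words over
finitely many role names, $g$ is a possibly empty word of role names, and $r$ is
a role name. Every set $\Pi$ of path rules is tacitly extended by the trivial
rules $(\{r\},\epsilon,r)$ for all role names $r$.

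For a tree $\tree$, let $\tree^\Pi$ be the following structure on the nodes of
$\tree$. We put $r(x,y)$ if, for some $(L,g,r)\in\Pi$, the tree has a path from
$x$ to $y$ with label in $L$ and a path with label $g$ which starts at $y$.

\begin{definition}[Path description]
A \emph{path description} of a role constraint $\Gamma$ consists of a finite set
$\Pi$ of path rules and a finite set $Z$ of non-empty words such that:
\begin{itemize}
\item[(P1)] $\Gamma$ entails $w(x,y)\wedge g(y,y')\to r(x,y)$ for all
$(L,g,r)\in\Pi$ and $w\in L$, and $\Gamma$ entails $\neg w(x,y)$ for all
$w\in Z$;
\item[(P2)] $\tree^\Pi\models\Gamma$ for every tree $\tree$ which has no path
with label in $Z$.
\end{itemize}
\end{definition}

As in \cite{Sofronie13}, we read concepts as ground terms for bounded
semilattices with operators. Concept names are constants, and
$\sqcap,\top,\bot,\exists r,\sqsubseteq$ become $\wedge,1,0,f_r,\le$. Put
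$f_w=f_{r_1}\circ\dots\circ f_{r_n}$ for $w=r_1\dots r_n$. Let $\SLO(\Pi,Z)$ be
the variety of bounded semilattices with monotone operators which satisfy
$f_r(0)=0$ and
\[
f_w(x\wedge f_g(1))\le f_r(x)\quad\bigl((L,g,r)\in\Pi,\ w\in L\bigr),
\qquad f_w(1)=0\quad(w\in Z).
\]

Consider a TBox $\T$ and concepts $C_0,D_0$. Let $S$ be a finite set of concepts
which is closed under subconcepts and contains $\top$, $\bot$, $C_0$, $D_0$ and
the concepts of $\T$. A relation $\preceq$ on $S$ determines a graph on $S$,
with an $r$-edge from $C$ to $D$ whenever $\exists r.D\in S$ and
$C\preceq\exists r.D$. We call $\preceq$ \emph{closed} if it is a preorder,
contains $\T$, and satisfies the following conditions whenever the concepts
mentioned belong to $S$.
\begin{itemize}
\item[(C1)] $\bot\preceq C\preceq\top$. Moreover, $C\preceq D_1\sqcap D_2$ if
and only if $C\preceq D_1$ and $C\preceq D_2$.
\item[(C2)] If $D\preceq\bot$ then $\exists r.D\preceq\bot$. If a path with
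label in $Z$ starts at $C$ then $C\preceq\bot$.
\item[(C3)] If $(L,g,r)\in\Pi$, a path with label in $L$ leads from $C$ to some
$D'\preceq D$, and a path with label $g$ starts at $D'$, then
$C\preceq\exists r.D$.
\end{itemize}
These are Horn conditions, so there is a least closed relation.

\begin{theorem}\label{thm:semantics}
Let $(\Pi,Z)$ be a path description of $\Gamma$. Then the following statements
are equivalent:
\begin{itemize}
\item[(1)] $\T\models_\Gamma C_0\sqsubseteq D_0$.
\item[(2)] The inequalities in $\T$ entail $C_0\le D_0$ in $\SLO(\Pi,Z)$.
\item[(3)] $C_0\preceq D_0$ for the least closed relation $\preceq$ on $S$.
\end{itemize}
\end{theorem}
\begin{proof}
$(3)\Rightarrow(2)$. Evaluate $S$ in an algebra of $\SLO(\Pi,Z)$ so that $\T$
holds. We claim that the preorder induced on $S$ is closed. A path with label
$w$ from $C$ to $D'$ gives $C\le f_w(D')$ by monotonicity. Conditions (C1) and
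(C2) follow at once. In (C3) we have $D'\le f_g(1)$, and hence
$C\le f_w(D'\wedge f_g(1))\le f_r(D')\le f_r(D)$.

$(2)\Rightarrow(1)$. By (P1), the algebra of all subsets of a model of $\Gamma$
belongs to $\SLO(\Pi,Z)$.

$(1)\Rightarrow(3)$. Assume that $C_0\not\preceq D_0$, so that
$C_0\not\preceq\bot$. Let $\tree$ be the tree of all finite paths of the graph
which start at $C_0$, and let $e(\pi)$ be the last concept of such a path $\pi$.
By (C2), $e(\pi)\not\preceq\bot$ for all $\pi$, and $\tree$ has no path with
label in $Z$. By (P2), $\tree^\Pi\models\Gamma$. Expand $\tree^\Pi$ to an
interpretation $\I$ by putting $\pi\in A^\I$ if and only if $e(\pi)\preceq A$,
for concept names $A\in S$. We show by induction on $D\in S$ that
\[
\pi\in D^\I\quad\text{if and only if}\quad e(\pi)\preceq D .
\]
Only concepts $\exists r.D$ need an argument. If $e(\pi)\preceq\exists r.D$,
then $\pi$ has an $r$-child which ends in $D$, and this child is in $D^\I$ by
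induction. The converse follows from the induction hypothesis and (C3). Hence
$\I$ is a model of $\T$ whose root is in $C_0^\I\setminus D_0^\I$.
\end{proof}

\begin{corollary}\label{cor:upper}
Let $(\Pi,Z)$ be a path description of $\Gamma$. Then $\Sub(\Gamma)$ is
decidable in polynomial time with oracles for the problems $\Reg(L)$, where
$(L,g,r)\in\Pi$. If these problems are in coNP, so is $\Sub(\Gamma)$.
\end{corollary}
\begin{proof}
For given $C$, $D$ and $(L,g,r)$, the premise of (C3) is an instance of
$\Reg(L)$. The automaton is the graph, its initial state is $C$, and its final
states are the $D'\preceq D$ at which a path with label $g$ starts. The least
closed relation is reached after at most $|S|^2$ additions. For the second
claim, non-subsumption is certified by a closed relation which omits
$(C_0,D_0)$, together with certificates that the premise of (C3) fails whenever
its conclusion does.
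\end{proof}

\subsection{Algebraic semantics for role boxes}\label{sec:roleboxes}

Let $R$ be a role box with set of role names $N$. Let $(W_r)_{r\in N}$ be the
least family of languages over $N$ such that $r\in W_r$ for all $r$, and such
that the condition in the last column of Figure~\ref{fig:axioms} holds for every
axiom of $R$. Then the rules $(W_r,\epsilon,r)$, with $Z=\emptyset$, form a path
description of $R$. Indeed, (P1) follows by induction on the construction of the
$W_r$, and (P2) holds because a tree has at most one path from one node to
another. So Theorem~\ref{thm:semantics} applies to every role box.

\begin{example}
Take role inclusions which express context-free grammars, with disjoint sets of
nonterminals and start symbols $r$ and $s$, for
$\{a^nb^nc^l\mid n,l\ge1\}$ and $\{a^lb^nc^n\mid n,l\ge1\}$. Add the axiom
$r\sqcap s\sqsubseteq t$. The variety then satisfies
$f_a^nf_b^nf_c^n(x)\le f_t(x)$ for all $n\ge1$. It does not satisfy
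$f_r(x)\wedge f_s(x)\le f_t(x)$, since the two successors may be different.
\end{example}

With an automaton $\A$ over $N$ we associate a TBox $\T_\A$. It contains
$A_z\sqsubseteq\exists a.A_{z'}$ for each transition $z\xrightarrow{a}z'$, and
$A_z\sqsubseteq E$ for each final state $z$. Here $E$ and the $A_z$ are concept
names. Let $\iota$ be the initial state.

\begin{lemma}\label{lem:automata}
For $r\in N$, we have $\T_\A\models_R A_\iota\sqsubseteq\exists r.E$ if and only
if $\A$ accepts a word of $W_r$.
\end{lemma}
\begin{proof}
The implication from right to left follows from (P1). Conversely, let $\tree$ be
the tree of all runs of $\A$ from $\iota$. Interpret $A_z$ by the runs which end
in $z$, and $E$ by the accepting runs. Then $\tree^\Pi$ is a model of $R$ and
$\T_\A$. Its root belongs to $\exists r.E$ only if some accepting run has its
label in $W_r$.
\end{proof}

Together with Corollary~\ref{cor:upper}, this gives:

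\begin{corollary}\label{cor:criterion}
$\Sub(R)$ is polynomial-time Turing equivalent to the disjoint union of the
problems $\Reg(W_r)$, $r\in N$. In particular, $R$ is tractable if and only if
all $W_r$ are tame.
\end{corollary}

\section{Role boxes for recursively enumerable languages}\label{sec:main}

We now show that any r.e.\ language can be represented in a role box in such a
way that the auxiliary roles add nothing to the complexity.

\begin{theorem}\label{thm:main}
Let $F\subseteq\Sigma^*$ be r.e., and let $\sep$ and $\#$ be new letters. From a
machine which accepts $F$ one can compute a role box $R_F$, whose role names
include $\Sigma\cup\{\sep,\#\}$ and a role name $Y$, such that:
\begin{itemize}
\item[(1)] a word $v\in\Sigma^*$ is in $F$ if and only if $v\sep\#^l\in W_Y$ for
some $l$;
\item[(2)] $\Reg(W_r)\le_+\Reg(F)$ for every role name $r$ of $R_F$.
\end{itemize}
Consequently, $\Sub(R_F)\equiv\Reg(F)$.
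\end{theorem}

We first construct a conjunctive grammar all of whose nonterminals generate
$\Reg(F)$-tame languages, and then turn it into a role box. Throughout this
section $b=4^6$. We identify the word $\#^n$ with the number $n$, so that
concatenation of such words is addition.

\subsection{Geometric progressions}

We use a nonterminal $P_c$ for every $c$ with $1\le c\le 2b-4$, and for every
$c=(b-1)4^j$ with $1\le j\le5$. The rules are $P_c\to\#^c$ for all these $c$,
the rule $P_1\to P_b$, and
\begin{align}
P_c&\to P_uP_v\amp P_{u-1}P_{v+1}
 &&(4\le c\le 2b-4,\ u=\lfloor c/2\rfloor,\ v=\lceil c/2\rceil),\label{r:a}\\
P_2&\to P_1P_1\amp P_{b/2}P_{3b/2},\label{r:b}\\
P_3&\to P_1P_2\amp P_{3b/2}P_{3b/2},\label{r:c}\\
P_{xb+y}&\to P_xP_y\amp P_{x-1}P_{b+y}
 &&(x=4^j-1,\ y=b-4^j,\ 1\le j\le5).\label{r:d}
\end{align}
Note that $xb+y=(b-1)4^j$ and $b+y\le 2b-4$ in (\ref{r:d}).

\begin{lemma}[cf.\ \cite{Jez08}]\label{lem:powers}
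$L(P_c)=\{cb^i\mid i\ge0\}$.
\end{lemma}
\begin{proof}
We first check that these sets are closed under the rules. This is clear for the
rules without $\amp$. For the others we use digits in base $b$.

In (\ref{r:a}), the numbers $u-1,u,v,v+1$ lie between $1$ and $b-1$. Let
$n=ub^i+vb^{i'}=(u-1)b^l+(v+1)b^{l'}$. If $i=i'$ or $l=l'$, then $n$ has the
required form. Otherwise the smallest value of a non-zero digit of $n$ would be
both $u$ and $u-1$.

In (\ref{r:b}) and (\ref{r:c}), a number in the first conjunct has no digit
greater than $3$. If the two exponents in the second conjunct differ, then the
lowest non-zero digit of the sum is $b/2>3$. So they are equal, and the sum is
of the form $2b^{i+1}$ or $3b^{i+1}$, respectively.

In (\ref{r:d}), the non-zero digits of a number in the first conjunct are among
$x$, $y$ and $x+y=b-1$, so none of them is $1$. A number in the second conjunct
has the form $(x-1)b^i+(b+y)b^{i'}$. No carry occurs in this sum, since
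$x-1+y=b-2$. Its digit in position $i'+1$ is therefore $1$ unless $i=i'+1$, and
in that case the sum is $(xb+y)b^{i'}$.

Conversely, we show that $n=cb^i$ is in $L(P_c)$, by induction on $n$. For $i=0$
this is a rule. Let $i\ge1$ and $c\neq1$. Each conjunct of the rule for $P_c$
among (\ref{r:a})--(\ref{r:d}) allows us to write $n$ as a sum of two smaller
numbers of the required forms, so the induction hypothesis applies. Finally, if
$i\ge1$ and $c=1$, then $n\in L(P_b)$ by the cases already treated, and we use
$P_1\to P_b$.
\end{proof}

\subsection{Vectors of registers}

We encode a vector $p=(p_0,\dots,p_5)$ of natural numbers by
\[
d(p)=\sum_{j=0}^5 4^jb^{p_j}=\sum_{j=0}^5 4^{6p_j+j}.
\]
For $J\subseteq\{0,\dots,5\}$, the vector $p+1_J$ is obtained from $p$ by adding
$1$ to the entries with index in $J$. We write $I_j$ for $P_{(b-1)4^j}$, and
$I_J$ for the concatenation of the $I_j$ with $j\in J$.

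\begin{lemma}\label{lem:inc}
$d(p')\in d(p)+L(I_J)$ if and only if $p'=p+1_J$.
\end{lemma}
\begin{proof}
The condition on the left says that there are exponents $i_j$ with
\[
d(p)+\sum_{j\in J}4^jb^{i_j+1}=d(p')+\sum_{j\in J}4^jb^{i_j}.
\]
If $p'=p+1_J$, take $i_j=p_j$. Conversely, each side is a sum of powers of $4$
in which no power occurs more than twice, so the two sides have the same
summands. Compare the summands whose exponent is $j$ modulo $6$. For $j\notin J$
we get $p'_j=p_j$. For $j\in J$ the multisets $\{p_j,i_j+1\}$ and $\{p'_j,i_j\}$
are equal, so $i_j=p_j$ and $p'_j=p_j+1$.
\end{proof}

A \emph{test} is one of the conditions $\mathit{true}$, $p_j=p_l$ and $p_j>p_l$,
where $j\ne l$. For each test $\varphi$ we add a nonterminal $U_\varphi$, with
the rules
\begin{gather*}
U_{\mathit{true}}\to\prod_{j=0}^5P_{4^j},\qquad
U_{p_j=p_l}\to P_{4^j+4^l}\prod_{i\ne j,l}P_{4^i},\\
U_{p_j>p_l}\to U_{p_j=p_l}I_j\amp U_{\mathit{true}},\qquad
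U_{p_j>p_l}\to U_{p_j>p_l}I_j\amp U_{\mathit{true}}.
\end{gather*}
By Lemmas~\ref{lem:powers} and~\ref{lem:inc},
$L(U_\varphi)=\{d(p)\mid p\text{ satisfies }\varphi\}$.

\begin{lemma}\label{lem:unary}
The languages $L(P_c)$ and $L(U_\varphi)$ are tame.
\end{lemma}
\begin{proof}
Each of them consists of the numbers $\sum_jc_jb^{p_j}$, for a fixed finite list
of positive coefficients, where $p$ satisfies a fixed test. Let $\A$ have $n$
states and accept such a number $d$. We show that it accepts one in which all
exponents are at most $3n$.

We may assume that some exponent exceeds $2n$. Then $d\ge n$, so an accepting
run contains a cycle of some length $\ell\le n$ through a state $z$. By working
in the product of $\A$ with the integers modulo $\ell$, we can shorten the parts
of the run before and after a visit to $z$ to less than $n^2$ steps each,
keeping their lengths modulo $\ell$. Hence $\A$ accepts every $d'\ge2n^2$ with
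$d'\equiv d\pmod\ell$.

There is $e$ with $1\le e\le n$ such that $b^{i+e}\equiv b^i\pmod\ell$ for all
$i\ge n$. Replace every exponent greater than $2n$ by the number in $(2n-e,2n]$
which is congruent to it modulo $e$. There is one exception: if the test is
$p_j>p_l$ and $p_j>2n$, use the interval $(2n,2n+e]$ for $p_j$. The test still
holds. The new sum is congruent to $d$ modulo $\ell$ and is at least
$b^n\ge2n^2$, so it is accepted.

Thus only polynomially many numbers, each with $O(n)$ bits, have to be tried.
Acceptance of each is tested by repeated squaring of the Boolean transition
matrix.
\end{proof}

\subsection{Machines with two clocks}

We use machines whose six registers never decrease. A machine has finitely many
states, among them $q_0$ and $q_f$, and finitely many transitions
$(q,u,J,\varphi,q')$. Here $u\in\Sigma\cup\{\epsilon\}$,
$\{0,1\}\subseteq J\subseteq\{0,\dots,5\}$, and $\varphi$ is a test. The
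transition leads from a configuration $(q,v,p)$ to $(q',uv,p+1_J)$, provided
that $p+1_J$ satisfies $\varphi$. A configuration is \emph{reachable} if it can
be reached from $(q_0,\epsilon,\bar0)$. The machine accepts $v$ if some
$(q_f,v,p)$ is reachable.

Such a machine for $F$ can be computed from a Turing machine for $F$. Indeed,
the reversal of $F$ is accepted by a two-counter machine with a one-way input
tape \cite{HU79}. We represent its counters by $p_2-p_3$ and $p_4-p_5$. A
counter is increased or decreased by incrementing one of its two registers, and
it is tested by comparing them. Registers $0$ and $1$ are \emph{clocks}. If
$(q,v,p)$ is reached in $\tau$ steps, then
\begin{equation}\label{eq:clock}
p_0=p_1=\tau,\qquad |v|\le\tau,\qquad b^\tau\le d(p)<b^{\tau+1}.
\end{equation}

We complete the grammar with nonterminals $H$, $Y$ and $X_q$ for all states $q$.
The rules $H\to\sep$ and $H\to aH$ for $a\in\Sigma$ give $L(H)=\Sigma^*\sep$.
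The other rules are
\begin{align}
X_{q_0}&\to\sep\#^{d(\bar0)},\label{r:init}\\
X_{q'}&\to uX_qI_J\amp HU_\varphi
  &&\text{for each transition }(q,u,J,\varphi,q'),\label{r:step}\\
X_q&\to HU_{p_0>p_1}&&\text{for each state }q,\label{r:decoy}\\
Y&\to X_{q_f}\amp HU_{p_0=p_1},\qquad Y\to Y\#.\label{r:out}
\end{align}
We call $v\sep\#^{d(p)}$ the \emph{code} of $(q,v,p)$. The \emph{decoys} are the
words $v\sep\#^{d(p)}$ with $v\in\Sigma^*$ and $p_0>p_1$. They are introduced by
(\ref{r:decoy}).

\begin{lemma}\label{lem:languages}
$L(X_q)$ consists of all decoys and the codes of all reachable configurations
with state $q$. Moreover,
\[
L(Y)=\{v\sep\#^l\mid(q_f,v,p)\text{ is reachable for some }p\text{ with }d(p)\le l\}.
\]
\end{lemma}
\begin{proof}
Apply rule (\ref{r:step}) to a word $v\sep\#^{d(p)}$ of $L(X_q)$. By
Lemma~\ref{lem:inc}, it yields exactly $uv\sep\#^{d(p+1_J)}$ if $p+1_J$
satisfies $\varphi$, and nothing otherwise. Since $0,1\in J$, it preserves
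$p_0-p_1$, so decoys yield only decoys. The first claim follows by induction.
The intersection in (\ref{r:out}) removes the decoys and, by (\ref{eq:clock}),
nothing else. This gives the second claim.
\end{proof}

The next lemma is the reason for introducing the decoys.

\begin{lemma}\label{lem:mask}
Every $L(X_q)$ is tame, and $L(Y)$ is $\Reg(F)$-tame.
\end{lemma}
\begin{proof}
Let $\A$ have $n$ states. Call a reachable configuration \emph{early} if it is
reached in $\tau$ steps with $2^\tau<n$. The machine is fixed, so there are
polynomially many runs of such length. By (\ref{eq:clock}) the codes of the
early configurations have polynomial length. Hence they can be listed in
polynomial time.

Suppose that $\A$ accepts the code $v\sep\#^{d(p)}$ of a reachable configuration
which is not early. We claim that $\A$ accepts a decoy. We have
$d(p)\ge b^\tau\ge n$, so on the suffix $\#^{d(p)}$ an accepting run contains a
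cycle of length $\ell\le n\le2^\tau$. Write $\ell=2^a\ell'$ with $\ell'$ odd.
Then $2^a$ divides $b^\tau$, and $\ell'$ divides $b^e-1$ for some $e\ge1$. So
$\ell$ divides $b^{\tau+e}-b^\tau$. By repeating the cycle we see that $\A$
accepts $v\sep\#^{d(p')}$, where $p'$ is obtained from $p$ by adding $e$ to
$p_0$. This word is a decoy.

It follows that $\A$ accepts a word of $L(X_q)$ if and only if it accepts a
decoy or the code of an early configuration with state $q$. The set of decoys is
$L(H)L(U_{p_0>p_1})$, which is tame by Lemmas~\ref{lem:closure}
and~\ref{lem:unary}. Hence $L(X_q)$ is tame.

For $L(Y)$, let $\A^\infty$ be the automaton with the states, the initial state
and the $\Sigma$-transitions of $\A$, whose final states are those from which
$\A$ accepts $\sep\#^l$ for infinitely many $l$. It is computable in polynomial
time. We claim that $\A$ accepts a word of $L(Y)$ if and only if one of the
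following holds:
\begin{itemize}
\item[(i)] $\A^\infty$ accepts a word of $F$;
\item[(ii)] $\A$ accepts $v\sep\#^l$ for some early configuration $(q_f,v,p)$
and some $l$ with $d(p)\le l<n$.
\end{itemize}
Each condition is sufficient by Lemma~\ref{lem:languages}. Conversely, let $\A$
accept $v\sep\#^l$, where $(q_f,v,p)$ is reached in $\tau$ steps and
$d(p)\le l$. If $l\ge n$, the suffix can be pumped, and (i) holds. If $l<n$,
then $2^\tau\le d(p)<n$, and (ii) holds. Condition (i) is an instance of
$\Reg(F)$, and (ii) can be checked in polynomial time.
\end{proof}

\subsection{From grammars to role boxes}

A TBox may create edges labelled with nonterminals. The following translation
keeps such edges from taking part in longer derivations.

\begin{lemma}\label{lem:rolebox}
Let $G$ be a conjunctive grammar in which every $L(X)$ is $Q$-tame. One can
compute from $G$ a role box, whose role names include the terminals and
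nonterminals of $G$, such that $W_X=L(X)\cup\{X\}$ for every nonterminal $X$,
and every $W_r$ is $Q$-tame.
\end{lemma}
\begin{proof}
By introducing new nonterminals for conjuncts and their prefixes, we may assume
that every rule has one of the forms $X\to V$, $X\to VV'$ and $X\to V\amp V'$.
Here $V$ and $V'$ are single symbols, which are distinct in the last form. The
new nonterminals generate $Q$-tame languages by Lemma~\ref{lem:closure}.

Let $\Delta$ be the set of terminals. The role names are the terminals, a role
$\key$, and two roles $X$ and $\hat X$ for each nonterminal $X$. The three forms
of rules give the axioms
\[
V\sqsubseteq\hat X,\qquad V\circ V'\sqsubseteq\hat X,\qquad
V\sqcap V'\sqsubseteq\hat X,
\]
respectively. We add $a\sqsubseteq\key$ for $a\in\Delta$, the axiom
$\key\circ\key\sqsubseteq\key$, and $\hat X\sqcap\key\sqsubseteq X$ for every
$X$. We claim that
\begin{gather*}
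W_a=\{a\}\quad(a\in\Delta),\qquad W_\key=(\Delta\cup\{\key\})^+,\qquad
W_X=L(X)\cup\{X\},\\
W_{\hat X}=\{\hat X\}\cup L(X)\cup\bigcup_{X\to V}W_V\cup\bigcup_{X\to VV'}W_VW_{V'} .
\end{gather*}
The inclusions from right to left follow by induction on derivations in $G$. For
the converse it suffices to show that the displayed languages satisfy the
conditions of Figure~\ref{fig:axioms}. Only the intersections need attention.
For a rule $X\to V\amp V'$ we have $W_V\cap W_{V'}=L(V)\cap L(V')\subseteq
L(X)$, since $V\ne V'$. No word of $W_{\hat X}$ contains $\key$, so
$W_{\hat X}\cap W_\key=W_{\hat X}\cap\Delta^+=L(X)$. This proves the claim. All
the displayed languages are $Q$-tame by Lemma~\ref{lem:closure}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:closure}, \ref{lem:unary} and~\ref{lem:mask}, we can apply
Lemma~\ref{lem:rolebox} to our grammar with $Q=\Reg(F)$. Let $R_F$ be the
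resulting role box. Then (2) holds, and (1) follows from
Lemma~\ref{lem:languages}. By (1), $\A$ accepts a word of $F$ if and only if an
automaton for $L(\A)\sep\#^*$ accepts a word of $W_Y$. Now
Corollary~\ref{cor:criterion} gives $\Sub(R_F)\equiv\Reg(F)$.
\end{proof}

\section{Horn constraints with two roles}\label{sec:two}

Let $R$ be a role box with role names $r_1,\dots,r_m$. We simulate it with two
roles $s$ and $t$. Define an injective homomorphism $\kappa$ on words by
\[
\kappa(r_i)=s\,tt\,s^{m+1+i}\,tt\,s^{m+1}.
\]
For $1\le j\le m$ put $g_j=s^{m+1-j}$, and for a non-empty word $w$ define
$\kappa_j(w)$ by $\kappa(w)=\kappa_j(w)g_j$. Thus $\kappa_j(w)$ begins with
$stt$ and ends with $tts^j$. An $r_j$-edge which spans a path $w$ will be
represented by a $t$-edge which spans $\kappa_j(w)$. It is recognized by the
formula
\[
\rho_j(x,y)=\exists x'\,\exists y'\,\bigl(t(x,y')\wedge tts^j(x',y')\wedge g_j(y',y)\bigr).
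\]
Let $Z=\{tstt,\ tts^{m+1}tt\}\cup\{tts^jt\mid1\le j\le m\}$. Write each axiom of
$R$ as $\beta(x,y)\to r_j(x,y)$, and let $\beta^\rho$ be obtained from $\beta$
by replacing every $r_i$ by $\rho_i$. The constraint $\Gamma_R$ consists of the
universal closures of
\begin{align}
&\neg w(x,y)&&(w\in Z),\label{h:a}\\
&\kappa_i(r_i)(x,y')\wedge g_i(y',y)\to t(x,y')&&(1\le i\le m),\label{h:b}\\
&\beta^\rho(x,y)\wedge g_j(y',y)\to t(x,y')&&(\beta\to r_j\text{ in }R).\label{h:c}
\end{align}
After moving the quantifiers to the front, these are equality-free universal
Horn clauses.

For an automaton $\A$ over $\{r_1,\dots,r_m\}$, let $\T^\kappa_\A$ be obtained
from $\T_\A$ by replacing each $\exists r_i$ by $\exists\kappa(r_i)$.

\begin{theorem}\label{thm:two}
Let $\Pi=\{(\kappa_j(W_{r_j}),g_j,t)\mid1\le j\le m\}$.
\begin{itemize}
\item[(1)] $(\Pi,Z)$ is a path description of $\Gamma_R$.
\item[(2)] $\Reg(\kappa_j(W_{r_j}))\le_+\Reg(W_{r_j})$.
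\item[(3)] $\T^\kappa_\A\models_{\Gamma_R}A_\iota\sqsubseteq\exists t.\exists g_j.E$
if and only if $\A$ accepts a word of $W_{r_j}$.
\end{itemize}
Consequently, $\Sub(\Gamma_R)\equiv\Sub(R)$.
\end{theorem}
\begin{proof}
(1) For (P1), consider a path with label $\kappa(w)$ in a model of $\Gamma_R$,
where $w=a_1\dots a_n\in W_{r_j}$. Let $x_h$ and $x_{h,i}$ be the points of the
path reached after $\kappa(a_1\dots a_h)$ and $\kappa_i(a_1\dots a_h)$,
respectively. On $\{0,\dots,n\}$, put $r_i(h,h')$ if $h<h'$ and
$t(x_h,x_{h',i})$. Then $r_i(h,h')$ implies $\rho_i(x_h,x_{h'})$. By (\ref{h:c})
this structure is a model of $R$, and by (\ref{h:b}) it has a path with label
$w$ from $0$ to $n$. Hence $r_j(0,n)$, that is, $t(x_0,x_{n,j})$. The condition
on $Z$ is (\ref{h:a}).

For (P2), let $\tree$ be a tree with no path labelled in $Z$. Then
\begin{equation}\label{eq:gap}
\tree\text{ has no path with label }tts^{j+1}tt\text{, where }1\le j\le m.
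\end{equation}
Call the $t$-edges added by $\Pi$ \emph{long}. A tree path with label $stt$
starts at the source of a long edge, and a tree path with label $tts^j$, for
some $1\le j\le m$, ends at its target. So a long edge is not followed by a
$t$-edge of the tree, because $tts^jt\in Z$. It is not preceded by one, because
$tstt\in Z$. By (\ref{eq:gap}) it is not followed by a long edge. Therefore
every path with label $tt$ in $\tree^\Pi$ is a path of $\tree$, and (\ref{h:b})
follows. In a path of $\tree^\Pi$ with label in $Z$, a long edge could occur only
as the first letter of $tstt$ or as the last letter of $tts^jt$. Both cases
contradict (\ref{eq:gap}), so (\ref{h:a}) holds.

Next we show that $\rho_j(x,y)$ holds in $\tree^\Pi$ if and only if the tree has
a path from $x$ to $y$ with label in $\kappa(W_{r_j})$. The implication from
right to left is immediate. Conversely, let $x',y'$ be witnesses for
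$\rho_j(x,y)$. The tree path into $y'$ ends with $tts^j$, so the $t$-edge from
$x$ to $y'$ is long. It spans a word $\kappa_i(w)$ with $w\in W_{r_i}$. This
word ends with $tts^i$, so $i=j$, and the path from $x$ to $y$ has label
$\kappa(w)$.

Since $\kappa$ is an injective homomorphism, the languages $\kappa(W_{r_i})$
satisfy the conditions of Figure~\ref{fig:axioms} for $R$. So if the premise of
(\ref{h:c}) holds, then the path from $x$ to $y$ has its label in
$\kappa(W_{r_j})$. The point $y'$ is the ancestor of $y$ at distance $|g_j|$,
and hence $t(x,y')$.

(2) Given an automaton over $\{s,t\}$, keep its states and its initial state,
and add a new state which is the only final one. Put an $r_i$-transition from
$z$ to $z'$ if $\kappa(r_i)$ leads from $z$ to $z'$. Put an $r_i$-transition
from $z$ to the new state if $\kappa_j(r_i)$ leads from $z$ to an old final
state. The result accepts a non-empty word $w$ if and only if the given
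automaton accepts $\kappa_j(w)$.

(3) The implication from right to left follows from (P1). Conversely, take the
tree of runs from the proof of Lemma~\ref{lem:automata} and replace each
$r_i$-edge by a path with label $\kappa(r_i)$. The new nodes belong to no
concept name. Along every branch the letters $t$ come in pairs, separated by at
least $m+2$ letters $s$, so no path has its label in $Z$. By (P2) we obtain a
model of $\Gamma_R$ and $\T^\kappa_\A$. Suppose that its root belongs to
$\exists t.\exists g_j.E$. The $t$-edge which witnesses this is long, so
$\kappa_i(w)g_j=\kappa(w')$ for some $i$, some $w\in W_{r_i}$ and some $w'$
accepted by $\A$. Counting the final letters $s$ gives $i=j$, and then $w=w'$.

The last assertion follows from (1)--(3) and Corollaries~\ref{cor:upper}
and~\ref{cor:criterion}.
\end{proof}

\section{Complexity}\label{sec:complexity}

It remains to choose the language $F$. An automaton can present infinitely many
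words at once. The following device, in the spirit of \cite{Vyalyi12,RV22},
limits the number of those which matter. Let $x^{\mathrm{rev}}$ be the reversal
of $x$. For a family of languages $F_x\subseteq\{0,1\}^*$, indexed by
$x\in\{0,1\}^*$, put
\begin{equation}\label{eq:F}
F=\{u\$x\$y\mid u,x,y\in\{0,1\}^*,\text{ and }u\ne x^{\mathrm{rev}}\text{ or }y\in F_x\}.
\end{equation}

\begin{lemma}\label{lem:header}
There is a polynomial-time algorithm which, given an automaton $\A$, either
establishes that $\A$ accepts a word of $F$, or lists pairs $(x,\A_x)$ of words
and automata such that $\A$ accepts a word of $F$ if and only if some $\A_x$
accepts a word of $F_x$.
\end{lemma}
\begin{proof}
The words $u\$x\$y$ with $u\ne x^{\mathrm{rev}}$ form a context-free subset of
$F$. By Lemma~\ref{lem:closure} we can test whether $\A$ accepts one of them.
Assume that it does not. For each state $z$ which is reachable from the initial
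state by a word in $\{0,1\}^*$, choose a shortest such word $u_z$. Suppose that
an accepting run on $u\$x\$y$ is in state $z$ after $u$. Then $u_z\$x\$y$ is
accepted as well, so $x=u_z^{\mathrm{rev}}$. It therefore suffices to list the
words $x=u_z^{\mathrm{rev}}$, each with an automaton $\A_x$ for
$\{y\in\{0,1\}^*\mid\A\text{ accepts }x^{\mathrm{rev}}\$x\$y\}$.
\end{proof}

\begin{theorem}\label{thm:degrees}
Let $Q\subseteq\{0,1\}^*$ be r.e. From a machine which accepts $Q$ one can
compute a role box $R$, and a finite set $\Gamma$ of equality-free universal
Horn clauses in two roles, such that
\[
\Sub(R)\equiv\Sub(\Gamma)\equiv Q .
\]
If $Q$ is in coNP, then so are $\Sub(R)$ and $\Sub(\Gamma)$.
\end{theorem}
\begin{proof}
Let $F_x=\{\epsilon\}$ for $x\in Q$, and $F_x=\emptyset$ otherwise. The language
$F$ in (\ref{eq:F}) is r.e., and $\Reg(F)\le_+Q$ by Lemma~\ref{lem:header}.
Conversely, $x\in Q$ if and only if the automaton for the single word
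$x^{\mathrm{rev}}\$x\$$ accepts a word of $F$. Take $R=R_F$ and
$\Gamma=\Gamma_R$, and apply Theorems~\ref{thm:main} and~\ref{thm:two}. All
languages in the two path descriptions are $Q$-tame, so the last claim follows
from Corollary~\ref{cor:upper}.
\end{proof}

\begin{corollary}\label{cor:nodichotomy}
\begin{itemize}
\item[(1)] If $\mathrm{P}\ne\mathrm{NP}$, there are a role box and a universal
Horn constraint in two roles whose subsumption problems are in coNP, but are
neither in PTIME nor coNP-hard.
\item[(2)] For every $e$ there is a tractable role box whose subsumption problem
cannot be decided in time $O(n^e)$.
\item[(3)] The set of tractable role boxes and the set of role boxes with
decidable subsumption problem are both $\Sigma^0_3$-complete.
\end{itemize}
\end{corollary}
\begin{proof}
(1) By Ladner's theorem \cite{Ladner75} there is a set in
$\mathrm{NP}\setminus\mathrm{P}$ which is not NP-hard under polynomial-time
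Turing reductions. Let $Q$ be its complement.

(2) The reduction of $Q$ to $\Sub(R)$ produces a single instance, and can be
carried out in quadratic time. By the time hierarchy theorem there is a set $Q$
in PTIME which cannot be decided in time $O(n^{2e+2})$.

(3) $\Sub(R)$ is r.e.\ uniformly in $R$, being a first-order entailment problem.
So it is a $\Sigma^0_3$ property of $R$ that some program, or some program with
a polynomial clock, halts on every input with the correct answer. For hardness
we use a theorem of Rogers (see \cite[Sect.~IV.3]{Soare87}): for every
$\Sigma^0_3$ set $B$ there is a uniformly r.e.\ sequence of sets $Q_n$ such that
$Q_n$ is cofinite if $n\in B$ and undecidable if $n\notin B$. The role box
computed for $Q_n$ is tractable in the first case, and has an undecidable
subsumption problem in the second.
\end{proof}

\section{Locality}\label{sec:locality}

\subsection{Local presentations and monotone circuits}

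Since we want a lower bound, we use a very liberal notion of locality. Let $\SL$
be the theory of bounded semilattices. We continue to identify concepts with
ground terms. An \emph{inequality over $S$} is an atom $C\le D$ with $C,D\in S$.

\begin{definition}[Local Horn presentation]\label{def:local}
A \emph{local Horn presentation} of a role constraint $\Gamma$ assigns to every
finite set $S$ of concepts, closed under subconcepts, a finite set $\K[S]$ of
ground Horn clauses such that
\[
\T\models_\Gamma\alpha\quad\text{if and only if}\quad\SL\cup\K[S]\cup\T\models\alpha
\]
for every set $\T\cup\{\alpha\}$ of inequalities over $S$. The clauses may
contain equality and arbitrary additional function and predicate symbols. The
\emph{size} of the presentation on $S$ is the total length of $S$ and $\K[S]$.
\end{definition}

Suppose that $\SL\cup\K$ is a $\Psi$-local extension of $\SL$ in the sense of
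\cite{Sofronie13}, that $\K$ consists of Horn clauses whose selected instances
are ground, and that the extension entails exactly the subsumptions which hold
under $\Gamma$. Since $\Psi$ is monotone, the instances $\K[\Psi(S)]$ form a
local Horn presentation. This is how the polynomial bounds of \cite{Sofronie13}
for role inclusions arise. Definition~\ref{def:local} also covers infinite sets
of axioms, conservative extensions of the signature, and non-computable
operators $\Psi$.

A \emph{monotone circuit} is a Boolean circuit built from binary gates $\wedge$
and $\vee$ and truth constants. We identify its inputs with subsets of
$\{1,\dots,m\}$.

\begin{lemma}\label{lem:circuit}
Let $\K$ be a local Horn presentation of $\Gamma$, and let
$\T_0\cup\{\alpha,\alpha_1,\dots,\alpha_m\}$ be a set of inequalities over $S$,
with the $\alpha_i$ distinct. Then the property
\[
\T_0\cup\{\alpha_i\mid i\in X\}\models_\Gamma\alpha
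\]
of $X$ is computed by a monotone circuit whose size is bounded by a fixed
polynomial in the size of $\K$ on $S$.
\end{lemma}
\begin{proof}
We first eliminate $\SL$ and equality, using the locality of the theory of
semilattices as in \cite{Sofronie13}. Let $U$ consist of $0$, $1$ and all
subterms of $S$ and $\K[S]$. Add to $\K[S]$ the ground Horn clauses over $U$
which express the following:
\begin{itemize}
\item $\le$ is a preorder with bounds $0$ and $1$, and $=$ is the associated
equivalence;
\item each term $u\wedge u'$ in $U$ is a greatest lower bound of $u$ and $u'$;
\item the congruence laws hold for all pairs of terms in $U$ with the same head
symbol, and for all pairs of atoms in $\K[S]$ with the same additional
predicate.
\end{itemize}
These clauses follow from $\SL$, and their total length is polynomial.

Regard the atoms as propositional variables. A propositional model of the
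enlarged set defines a bounded poset $U/{=}$ with partial operations and
relations. Map each element to its principal down-set in the bounded semilattice
of all non-empty down-sets. This is an order embedding which preserves the
bounds and the meets occurring in $U$. After extending the operations and
relations arbitrarily, we obtain a model of $\SL$ in which all our atoms keep
their truth values. So the entailment in Definition~\ref{def:local} is
equivalent to propositional entailment from the enlarged set and $\T$.

Treat falsity as an atom which implies $\alpha$. Then entailment is decided by
forward chaining, in at most as many rounds as there are atoms. Each round is
computed by a monotone circuit whose size is linear in the length of the
clauses.
\end{proof}

For automata with $n$ states and a fixed initial state, $\Reg(L)$ is a monotone
function of the bits which specify the transitions and the final states. We
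obtain the following counterpart of Corollary~\ref{cor:criterion}.

\begin{theorem}\label{thm:circuits}
A role box $R$ has a local Horn presentation whose size is polynomial in the
length of $S$ if and only if all problems $\Reg(W_r)$ have monotone circuits of
polynomial size.
\end{theorem}
\begin{proof}
Each transition and each final state of $\A$ contributes one inclusion to
$\T_\A$. So necessity follows from Lemmas~\ref{lem:automata}
and~\ref{lem:circuit}.

For sufficiency, let $\K[S]$ express (C2) and (C3) on $S\cup\{\top,\bot\}$. The
premise of an instance of (C3) is computed from the inequalities over this set
by a monotone circuit of polynomial size. We express it by Horn clauses, with
one new propositional symbol for each gate. Every model of
$\SL\cup\K[S]\cup\T$ then induces a closed relation. Conversely, the algebra of
subsets of a model of $R\cup\T$ becomes a model of $\K[S]$ when the new symbols
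are given the values of their gates. By Theorem~\ref{thm:semantics}, $\K$ is a
local Horn presentation.
\end{proof}

\subsection{A tractable role box which is not polynomially local}

We use the following result. It is stated in \cite{Tardos88} for a property of
graphs; dummy variables give a function for every $m$.

\begin{theorem}[Tardos \cite{Tardos88}]\label{thm:tardos}
There are $\delta>0$ and monotone Boolean functions $h_m$ on the subsets of
$\{1,\dots,m\}$ such that $h_m(X)$ is computable from $m$ and $X$ in time
polynomial in $m$, and such that for all large $m$ every monotone circuit for
$h_m$ has size at least $2^{m^\delta}$.
\end{theorem}

\begin{theorem}\label{thm:nonlocal}
There are a role box $R$, a number $\varepsilon>0$ and sets $S_m$ of $O(m)$
concepts with the following properties.
\begin{itemize}
\item[(1)] $\Sub(R)$ is in PTIME, and it is the uniform word problem of a
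variety of bounded semilattices with monotone operators.
\item[(2)] Every local Horn presentation of $R$ has size at least
$2^{m^\varepsilon}$ on $S_m$, for all large $m$.
\end{itemize}
The same holds for a finite set of equality-free universal Horn clauses in two
roles.
\end{theorem}
\begin{proof}
We write a number $i\ge1$ as the block $0^i1$. Let $G_m$ be the set of words
$0^{i_1}1\cdots0^{i_l}1$ with $l\ge0$, $1\le i_1,\dots,i_l\le m$ and
$h_m(\{i_1,\dots,i_l\})=1$. Define $F$ by (\ref{eq:F}), with
\[
F_x=(G_m)^{2^m},\qquad\text{where }m=|x|.
\]
So a word of $F_x$ consists of $2^m$ \emph{segments}, each of which is in $G_m$.
The language $F$ is decidable. Let $R=R_F$.

(1) By Theorems~\ref{thm:semantics} and~\ref{thm:main} it suffices to show that
$F$ is tame. By Lemma~\ref{lem:header} we have to decide in polynomial time,
given $x$ and an automaton with $n$ states, whether the automaton accepts a word
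of $F_x$. By reading one block at a time, we regard it as an automaton over the
alphabet $\{1,\dots,m\}$.

Suppose that $2^m<n$. Then an automaton for $F_x$ can be constructed in
polynomial time. It records the number of completed segments and the set of
letters seen in the current one. We test the product of the two automata for
emptiness.

Suppose that $2^m\ge n$. For a state $z$, let $X_z$ be the set of labels of the
transitions inside the strongly connected component of $z$. We claim that a word
of $F_x$ is accepted if and only if $h_m(X_z)=1$ for some state $z$ which lies
on an accepting run. This condition can be checked in polynomial time.

Consider an accepting run on a word of $F_x$. Two of its $2^m+1$ states at the
boundaries of segments are equal, say to $z$. The letters of a segment between
them belong to $X_z$, so $h_m(X_z)=1$ by monotonicity. Conversely, let $z$ be as
in the claim. Take a closed walk at $z$ which uses all transitions of its
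component. Go from the initial state to $z$, follow this walk $2^m$ times, and
continue to a final state. Attach the initial part to the first segment and the
final part to the last one. By monotonicity, the word read is in $F_x$.

(2) For $X\subseteq\{1,\dots,m\}$ define an automaton $\A_X$ as follows. It
first reads $0^m\$0^m\$$ and arrives in a state $z_0$. It has transitions
$z_{i-1}\xrightarrow{0}z_i$ for $1\le i\le m$, and transitions
$z_i\xrightarrow{1}z_0$ for $i\in X$. The letter $\sep$ leads from $z_0$ to the
only final state, which has a $\#$-loop. By Theorem~\ref{thm:main}(1), $\A_X$
accepts a word of $W_Y$ if and only if some word of $(G_m)^{2^m}$ uses only
numbers in $X$. This is the case exactly when $h_m(X)=1$.

We have $\T_{\A_X}=\T_{\A_\emptyset}\cup\{\alpha_i\mid i\in X\}$, where
$\alpha_i$ is the inclusion for the transition $z_i\xrightarrow{1}z_0$. By
Lemma~\ref{lem:automata},
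\[
\T_{\A_\emptyset}\cup\{\alpha_i\mid i\in X\}\models_RA_\iota\sqsubseteq\exists Y.E
\quad\text{if and only if}\quad h_m(X)=1 .
\]
Let $S_m$ be the set of all subconcepts of these inclusions. It has $O(m)$
elements. By Lemma~\ref{lem:circuit} there is a constant $c$ such that a
presentation of size $\sigma$ on $S_m$ gives a monotone circuit of size at most
$\sigma^c$ for $h_m$. By Theorem~\ref{thm:tardos}, (2) holds with
$\varepsilon=\delta/2$.

For two roles take $\Gamma_R$. Part (1) follows from
Theorems~\ref{thm:semantics} and~\ref{thm:two}. In the proof of (2), use
Theorem~\ref{thm:two}(3) instead of Lemma~\ref{lem:automata}. This increases the
number of subconcepts only by a constant factor.
\end{proof}

The proof also excludes, for this role box, every sound and complete calculus
given by a fixed Datalog program in which each concept inclusion is translated
into facts independently of the others (cf.\ \cite{Kroetzsch10}). Such a program
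would give monotone circuits of polynomial size for $h_m$. There is no conflict
with the theorem of Givan and McAllester \cite{GM02} that local inference
relations capture PTIME. Their encoding presents the input inside ground terms,
whereas a presentation of a class of algebras receives the TBox as a set of
assumptions.

\section{Conclusions}

We determined the possible complexities, up to polynomial-time Turing
equivalence, of subsumption in $\EL$ under a fixed finite universal role
constraint. All r.e.\ degrees occur, already for role inclusions with role
intersections, and already for Horn clauses in two roles. Dichotomy theorems of
the kind sought in \cite{KWZ10} must therefore be confined to restricted classes
of constraints. The semilattice semantics of \cite{Sofronie13} extends to all
role boxes. Local Horn presentations of polynomial size, however, exist exactly
when the associated problems about automata have small monotone circuits, and
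this does not follow from tractability.

Two questions remain open. First, our construction needs two roles, so a
dichotomy for universal constraints on a single role is still possible. The
decidability of modal satisfiability under Horn constraints on one relation
\cite{MO12} suggests that this case behaves differently. Second, our role
constraints are finite, but the corresponding varieties are given by infinitely
many identities. We do not know whether Theorems~\ref{thm:degrees}
and~\ref{thm:nonlocal} have analogues for finitely based varieties of
semilattices with unary monotone operators.

\end{document}
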